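# A critical order for fractional differential quasi-variational inequalities with a mean-value nonlocal condition in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a nonlocal fractional differential quasi-variational inequality (NFDQVI) of Caputo order $q\in(0,1]$ whose initial state equals a given vector plus $a$ times the mean of the trajectory. We ask which gains $a$ give unique solvability for all dissipative data. Every $a<1$ does so if and only if $q\le 1/2$. For $q>1/2$, unique solvability is lost at negative gains of size $\exp\big(\pi\sqrt{\ln 4/(q-1/2)}\big)$, and this size is exact up to absolute constant factors. A Hyers-Ulam estimate independent of the Lipschitz constants is also obtained. Finally, the results are applied to a multi-agent optimization problem and contrasted with a price control problem, whose pointwise nonlocal condition has no critical order.

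## 1 Introduction

A differential variational inequality (DVI for brevity) is a differential equation driven by a control that solves a state-dependent variational inequality. Its systematic theory is due to Pang and Stewart [13], and the role of monotone and passive couplings is surveyed by Brogliato and Tanwani [5]. Ke et al. [10] introduced fractional derivatives into DVIs. Recently, Wu et al. [15] coupled a Caputo equation with a quasi-variational inequality and a nonlocal initial condition. In their multi-agent model, each initial state depends on the time average of that state through a coefficient of modulus less than one.

Restrictions of this kind are customary for nonlinear nonlocal problems, since fixed point arguments need a small or nonexpansive nonlocal term. We refer to Byszewski [6] and, for accretive operators, to [1, 12]. Large coefficients have been reached by spectral methods. Dokuchaev [7] recovered linear parabolic diffusions from their time averages, and Ashurov and Fayziev [3] treated linear subdiffusion with a two-point condition. Schmitz and Walker [14, Theorem 2.7 and Proposition 6.1] allowed the condition $x(0)+\int_0^Tb(s)x(s)\,ds=x_0$ with any continuous $b\ge0$, for first-order semilinear equations with a self-adjoint linear part and small data. A DVI is nonsmooth and in general has no such linear part. We know of no earlier result on how the fractional order affects the permissible gain of a nonlinear system.

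We therefore consider the NFDQVI
$$
\begin{cases}
\mathrm D^q x(s)=f(s,x(s))+g(s,x(s),u(s)), & s\in I=[0,T],\\
u(s)\in \mathrm{SOL}(K(\cdot),G(s,x(s),\cdot)), & s\in I,\\
x(0)=x_0+a\bar x,\qquad \bar x=\frac1T\int_0^Tx(s)\,ds.
\end{cases}\tag{1.1}
$$
Here $\mathrm D^q$ is the Caputo derivative of order $q\in(0,1]$, $\mathcal H_1$ and $\mathcal H_2$ are real Hilbert spaces, $x_0\in\mathcal H_1$ and $a\in\mathbb R$. The set $\Omega\subset\mathcal H_2$ and the values of $K:\Omega\to2^\Omega$ are nonempty, closed and convex. The other data are $f:I\times\mathcal H_1\to\mathcal H_1$, $g:I\times\mathcal H_1\times\mathcal H_2\to\mathcal H_1$ and $G:I\times\mathcal H_1\times\Omega\to\mathcal H_2$. The second line of (1.1) means that
$$u(s)\in K(u(s)),\qquad\langle G(s,x(s),u(s)),w-u(s)\rangle\ge0\quad\forall\, w\in K(u(s)).$$

Lipschitz continuity and $|a|<1$ alone do not ensure solvability (Remark 3.2). We assume that the state equation is dissipative once the control is eliminated, and ask the following question.

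*Which gains $a$ make (1.1) uniquely solvable for all dissipative data? In particular, can negative feedback from the mean be too strong?*

Let $\mathcal A_q$ be the set of these gains, and put
$$\Theta(q)=\exp\left(\pi\sqrt{\frac{\ln4}{q-1/2}}\right),\qquad \tfrac12<q\le1.$$
This work makes three contributions. First, we prove that
$$\mathcal A_q=(-\infty,1)\quad\Longleftrightarrow\quad q\le\tfrac12,$$
whereas $\mathcal A_1=[-1,1)$. Second, we determine the transition: there are absolute constants $0<c<C$ such that
$$(-c\,\Theta(q),1)\subset\mathcal A_q\subset(-C\,\Theta(q),1),\qquad \tfrac12<q\le1.$$
The counterexamples are linear, time-dependent systems in the plane. Third, we obtain a Hyers-Ulam estimate that is free of Lipschitz constants, and we show that no critical order appears when the mean is replaced by a point value.

The proofs rest on a Hardy-type identity for $s^q\mathrm D^q$. The logarithmic change of variable and the ground state substitution used below are classical tools for Hardy inequalities; see [4, 8] for fractional versions. Scales of the form $\exp(\mathrm{const}/\sqrt{\text{distance to criticality}})$ are familiar from supercritical inverse-square potentials [9], and the mechanism here is analogous.

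Section 2 collects preliminary facts. Section 3 proves unique solvability, and Section 4 proves that the range obtained is sharp. Section 5 treats stability, Section 6 gives two applications, and Section 7 concludes.

## 2 Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space and $\|\cdot\|_2$ is the norm of $L^2(0,\infty;\mathcal H)$. A bar always denotes the mean over the time interval, never complex conjugation.

**Definition 2.1.** Let $\mathrm I^qh(s)=\frac1{\Gamma(q)}\int_0^s(s-\zeta)^{q-1}h(\zeta)\,d\zeta$. We denote by $\mathcal D^q(I,\mathcal H)$ the set of functions $v=v(0)+\mathrm I^qh$ with $h\in C(I,\mathcal H)$, and write $\mathrm D^qv=h$. Such a $v$ is a *dissipative curve* if $\langle \mathrm D^qv(s),v(s)\rangle\le0$ on $I$.

**Remark 2.1.** (i) Every $v\in C^1(I,\mathcal H)$ belongs to $\mathcal D^q(I,\mathcal H)$. If $q<1$ and $v$ is extended by $v(0)$ to negative times, then
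$$\mathrm D^qv(s)=\frac1{\Gamma(1-q)}\int_0^s\frac{v'(\zeta)}{(s-\zeta)^q}\,d\zeta=\frac q{\Gamma(1-q)}\int_0^\infty\frac{v(s)-v(s-r)}{r^{1+q}}\,dr.\tag{2.1}$$

(ii) Given $v\in\mathcal D^q(I,\mathcal H)$, choose uniformly bounded $h_j\in C^1(I,\mathcal H)$, each vanishing near $0$, with $h_j\to \mathrm D^qv$ pointwise on $(0,T]$. Then $v_j=v(0)+\mathrm I^qh_j$ is of class $C^1$, and $v_j\to v$ uniformly by Hölder's inequality.

**Definition 2.2.** A pair $(x,u)\in\mathcal D^q(I,\mathcal H_1)\times C(I,\Omega)$ satisfying (1.1) is called a solution. This agrees with [15, Definition 2.3].

The next lemma follows from the well-known convexity inequality for Caputo derivatives (cf. [2, 11]).

**Lemma 2.1.** Let $v\in\mathcal D^q(I,\mathcal H)$ and $\varphi\in C(I,[0,\infty))$ satisfy $\langle \mathrm D^qv,v\rangle\le\varphi\|v\|$. Then $\|v(s)\|\le\|v(0)\|+\mathrm I^q\varphi(s)$ on $I$.

**Proof.** The function $J(y)=(\|y\|^2+\epsilon^2)^{1/2}$ is smooth and convex. By (2.1), or by the chain rule if $q=1$, the approximations in Remark 2.1(ii) satisfy $\mathrm D^qJ(v_j)\le\langle\nabla J(v_j),h_j\rangle$. Applying $\mathrm I^q$ and letting $j\to\infty$ gives
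$$J(v)\le J(v(0))+\mathrm I^q\big(\langle \mathrm D^qv,v\rangle/J(v)\big)\le J(v(0))+\mathrm I^q\varphi.$$
Now let $\epsilon\to0$. $\square$

**Lemma 2.2** (Zarantonello; see [16, Theorem 25.B]). Let $\Phi:\mathcal H\to\mathcal H$ be Lipschitz and strongly monotone with modulus $d>0$, that is, $\langle\Phi(w_1)-\Phi(w_2),w_1-w_2\rangle\ge d\|w_1-w_2\|^2$. Then $\Phi$ is bijective and $\Phi^{-1}$ is $1/d$-Lipschitz.

## 3 The unique solvability of NFDQVI

We use the following hypotheses from [15], where $P$ denotes the metric projection.

- **(H$_1$)** $G$ is $l_G$-Lipschitz for the sum of the distances in its three arguments. There is $\eta_G>0$ such that, for all $s$, $x$, $u$ and all $u_1,u_2\in K(u)$,
$$\langle G(s,x,u_2),u_1-u_2\rangle\ge0\ \Longrightarrow\ \langle G(s,x,u_1),u_1-u_2\rangle\ge\eta_G\|u_1-u_2\|^2.$$
- **(H$_2$)** $\|P_{K(u_1)}w-P_{K(u_2)}w\|\le l_K\|u_1-u_2\|$ for all $u_1,u_2\in\Omega$ and $w\in\mathcal H_2$, where
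$$2l_K^2\Big(l_G\sqrt{4l_G^2+2\eta_G^2}+2l_G^2+\eta_G^2\Big)<\eta_G^2.$$
- **(H$_3$)** $f$ and $g$ are continuous. Uniformly in $s$, they are Lipschitz in $x$ and in $(x,u)$, with constants $l_f$ and $l_g$ respectively.

Hypotheses (H$_1$) and (H$_2$) enter only through the next lemma.

**Lemma 3.1** ([15, Lemma 3.2]). Under (H$_1$) and (H$_2$), the set $\mathrm{SOL}(K(\cdot),G(s,x,\cdot))$ consists of one point $U(s,x)$. The map $U$ is continuous, and it is Lipschitz in $x$ with a constant $l_U$ independent of $s$.

Put $F(s,x)=f(s,x)+g(s,x,U(s,x))$. Our last hypothesis is dissipativity.

- **(H$_4$)** $\langle F(s,x_1)-F(s,x_2),x_1-x_2\rangle\le0$ for all $s\in I$ and $x_1,x_2\in\mathcal H_1$.

**Remark 3.1.** Hypothesis (H$_4$) holds if $-f(s,\cdot)$ is strongly monotone with modulus at least $l_g(1+l_U)$. It also holds for the following passive coupling, which needs no damping. Let $-f(s,\cdot)$ be monotone, let $B$ be bounded and linear, and let
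$$K(u)=\phi(u)+\Omega_0,\qquad g=B(u-\phi(u)),\qquad G=B^*x+G_0(s,u).$$
Suppose that $G_0(s,\cdot)$ is $\eta$-strongly monotone and $l$-Lipschitz, and that $\phi$ is $l_\phi$-Lipschitz with $ll_\phi\le\eta$. Write $\Delta$ for the difference between the values at $x_1$ and $x_2$. The two variational inequalities give $\langle\Delta G,\Delta u-\Delta\phi\rangle\le0$, so
$$\langle\Delta g,\Delta x\rangle\le-\langle\Delta G_0,\Delta u-\Delta\phi\rangle\le-(\eta-ll_\phi)\|\Delta u\|^2\le0.$$

**Remark 3.2.** Hypothesis (H$_4$) cannot simply be dropped, even for $0<a<1$. Take $\mathcal H_1=\mathbb R$, $f=\lambda x$ and $g=0$. The trajectories are the multiples of the Mittag-Leffler function $E_q(\lambda s^q)$, whose mean equals $1/a$ for some $\lambda>0$. For this $\lambda$, problem (1.1) has no solution if $x_0\ne0$. Thus [15, Theorem 5.2] needs an additional hypothesis. Its proof takes the Bielecki exponent small to control the nonlocal term, while the underlying contraction argument takes it large. Lemma 3.1 is not affected.

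**Definition 3.1.** A gain $a$ is *admissible*, written $a\in\mathcal A_q$, if (1.1) has exactly one solution for all $\mathcal H_1,\mathcal H_2,T,x_0$ and all data satisfying (H$_1$)–(H$_4$).

Since $F$ is continuous and uniformly Lipschitz in $x$, the Cauchy problem $\mathrm D^qx=F(s,x)$, $x(0)=w$, has a unique solution $x_w$. Define $\Pi(w)=\overline{x_w}$. Solutions of (1.1) then correspond bijectively to solutions of
$$\Phi(w):=w-a\Pi(w)=x_0.\tag{3.1}$$
By (H$_4$), $v=x_{w_1}-x_{w_2}$ is a dissipative curve. Hence Lemma 2.1 gives
$$\|x_{w_1}(s)-x_{w_2}(s)\|\le\|w_1-w_2\|,\qquad s\in I.\tag{3.2}$$
To treat large negative gains we need a lower bound for $\langle v(0),\bar v\rangle$.

Let $q<1$. For $v\in C^1([0,1],\mathcal H)$ define
$$Mv(s)=v(0)+\Gamma(1-q)s^q\mathrm D^qv(s)=v(s)+q\int_0^1\frac{v(s)-v(\theta s)}{(1-\theta)^{1+q}}\,d\theta,\tag{3.3}$$
where the second equality follows from (2.1). Define also
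$$Q(v)=\int_0^1\langle Mv,v\rangle\,ds=\langle v(0),\bar v\rangle+\Gamma(1-q)\int_0^1s^q\langle \mathrm D^qv,v\rangle\,ds.\tag{3.4}$$
Expand $q(1-\theta)^{-1-q}=\sum_{n\ge0}c_n\theta^n$, so that $c_n>0$ and $c_0=q$, and set $\lambda_n=n+\frac12$. For $z>-1$,
$$m(z):=1+\sum_{n\ge0}c_n\Big(\frac1{n+1}-\frac1{n+1+z}\Big)=1+q\int_0^1\frac{1-\theta^z}{(1-\theta)^{1+q}}\,d\theta=\frac{\Gamma(1-q)\Gamma(1+z)}{\Gamma(1+z-q)}.$$
The last equality follows by integration by parts for $z>0$, and then by analyticity. The constants that govern the problem are
$$\kappa_q=-m(-\tfrac12)=\big(q-\tfrac12\big)\frac{\sqrt\pi\,\Gamma(1-q)}{\Gamma(\frac32-q)},\qquad \sigma_q=-\tfrac12m''(-\tfrac12)=\sum_{n\ge0}\frac{c_n}{\lambda_n^3}\ge8q.$$
For $\frac12<q<1$ put $\ell_q=\pi\sqrt{\sigma_q/\kappa_q}$.

Both $\sigma_q$ and $\kappa_q/(q-\frac12)$ are smooth and positive on $0<q<1$. Since $(\ln\Gamma)'(\frac12)-(\ln\Gamma)'(1)=-\ln4$, for $q=\frac12$ we have
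$$m(-\tfrac12+z)=\sqrt\pi\,z\,\frac{\Gamma(\frac12+z)}{\Gamma(1+z)}=\pi z-(\pi\ln4)z^2+O(z^3).$$
Their values at $q=\frac12$ are therefore $\pi\ln4$ and $\pi$, and
$$\ell_q=\ln\Theta(q)+O\big(\sqrt{q-1/2}\big)\qquad\text{as }q\downarrow\tfrac12.\tag{3.5}$$

**Lemma 3.2.** Let $0<q<1$ and $v\in C^1([0,1],\mathcal H)$. For $\tau\ge0$ put
$$Y(\tau)=e^{-\tau/2}v(e^{-\tau}),\qquad V_n(\tau)=\int_0^\infty e^{-\lambda_nr}Y(\tau+r)\,dr.$$
Then $V_0(0)=\bar v$ and
$$Q(v)=\sum_{n\ge0}c_n\Big(\frac1{\lambda_n}\|V_n'\|_2^2+\frac12\|V_n(0)\|^2\Big)-\kappa_q\|Y\|_2^2.\tag{3.6}$$

**Proof.** The first claim is the substitution $s=e^{-r}$. Since $\|v(s)-v(\theta s)\|\le(1-\theta)\max\|v'\|$, the expansion of the kernel in (3.3) can be integrated term by term. With $s=e^{-\tau}$ and $\theta=e^{-r}$ we obtain
$$
\begin{aligned}
Q(v)&=\|Y\|_2^2+\sum_nc_n\Big(\frac{\|Y\|_2^2}{n+1}-\int_0^\infty\langle Y,V_n\rangle\,d\tau\Big)\\
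&=\sum_nc_n\Big(\frac{\|Y\|_2^2}{\lambda_n}-\int_0^\infty\langle Y,V_n\rangle\,d\tau\Big)-\kappa_q\|Y\|_2^2.
\end{aligned}
$$
Now $Y=\lambda_nV_n-V_n'$, and $V_n$ decays exponentially. Therefore
$$\|Y\|_2^2=\lambda_n^2\|V_n\|_2^2+\|V_n'\|_2^2+\lambda_n\|V_n(0)\|^2\tag{3.7}$$
and $\int_0^\infty\langle Y,V_n\rangle\,d\tau=\lambda_n\|V_n\|_2^2+\frac12\|V_n(0)\|^2$. Substitution gives (3.6). $\square$

Thus $Q\ge0$ when $q\le\frac12$. Just above this order, $Q$ can be only exponentially small and negative on bounded functions.

**Lemma 3.3.** Let $\frac12<q<1$ and $\ell_q\ge4\pi$. Then every $v\in C^1([0,1],\mathcal H)$ satisfies
$$Q(v)\ge-\sigma_qe^{13-\ell_q}\max_{[0,1]}\|v\|^2.$$

**Proof.** Assume $\max\|v\|\le1$, so that $\|V_n(\tau)\|\le e^{-\tau/2}/\lambda_n$. Put
$$\omega_0=\frac\pi{\ell_q}\le\frac14,\qquad\omega=\frac{\omega_0}{\sqrt{1-4\omega_0^2}},\qquad L=\frac\pi\omega-9.$$
Since $\pi/\omega\ge\ell_q(1-4\omega_0^2)\ge\ell_q-\pi$, we have $L>0$ and $L>\ell_q-13$.

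As $\kappa_q=\omega_0^2\sum_n c_n\lambda_n^{-3}$, formulas (3.6) and (3.7) give $Q(v)=\sum_nc_nR_n/\lambda_n$, where
$$
\begin{aligned}
R_n&=\Big(1-\frac{\omega_0^2}{\lambda_n^2}\Big)\|V_n'\|_2^2-\omega_0^2\|V_n\|_2^2+\Big(\frac{\lambda_n}2-\frac{\omega_0^2}{\lambda_n}\Big)\|V_n(0)\|^2\\
&\ge(1-4\omega_0^2)\Big[\|V_n'\|_2^2-\omega^2\|V_n\|_2^2+\tfrac18\|V_n(0)\|^2\Big].
\end{aligned}
$$
The function $b(\tau)=\omega\cot(\omega(\tau+8))$ is smooth on $[0,L]$ and solves $b'=-\omega^2-b^2$. Hence, on this interval,
$$\|V_n'\|^2-\omega^2\|V_n\|^2=\|V_n'-bV_n\|^2+\big(b\|V_n\|^2\big)'.$$
Because $t\cot t\le1$ on $(0,\pi)$, we have $b(0)\le\frac18$ and $b(L)=-\omega\cot\omega\ge-1$. Integrating over $[0,L]$ shows that the square bracket is at least
$$-\|V_n(L)\|^2-\omega^2\int_L^\infty\|V_n\|^2d\tau\ge-(1+\omega^2)\frac{e^{-L}}{\lambda_n^2}.$$
Finally, $(1-4\omega_0^2)(1+\omega^2)=1-3\omega_0^2\le1$. So $R_n\ge-e^{-L}/\lambda_n^2$, and $Q(v)\ge-\sigma_qe^{-L}$. $\square$

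Define
$$
\mu_q=\begin{cases}0,&0<q\le\frac12,\\ \min\big\{1-2^{-q/(1-q)},\ \sigma_qe^{13-\ell_q}\big\},&\frac12<q<1,\\ 1,&q=1.\end{cases}
$$

**Lemma 3.4.** Every dissipative curve $v\in\mathcal D^q(I,\mathcal H)$ satisfies $\langle v(0),\bar v\rangle\ge-\mu_q\|v(0)\|^2$. If $q\le\frac12$, then moreover $\langle v(0),\bar v\rangle\ge\frac q2\|\bar v\|^2$.

**Proof.** By Lemma 2.1, $\max\|v\|=\|v(0)\|$, which settles the case $q=1$. Let $q<1$. After rescaling we may assume that $T=1$ and $\|v(0)\|=1$. Let $v_j$ be as in Remark 2.1(ii). By (3.4) and dissipativity,
$$\lim_{j\to\infty}Q(v_j)\le\langle v(0),\bar v\rangle.$$

If $q\le\frac12$, then $\kappa_q\le0$, and (3.6) gives $Q(v_j)\ge\frac q2\|\bar v_j\|^2$. This proves the assertions for such $q$.

Let $q>\frac12$. The bound with $\sigma_qe^{13-\ell_q}$ follows from Lemma 3.3 if $\ell_q\ge4\pi$. Otherwise it is trivial, because this constant then exceeds $1$.

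For the other bound, insert $2\langle y-y',y\rangle=\|y\|^2-\|y'\|^2+\|y-y'\|^2$ in (2.1) and keep the last term only for $r\ge s$. This gives
$$2\langle \mathrm D^qv_j,v_j\rangle\ge \mathrm D^q\|v_j\|^2+\frac{\|v_j-v(0)\|^2}{\Gamma(1-q)s^q}.$$
Here $\int_0^1\mathrm D^q\|v_j\|^2ds=\mathrm I^{1-q}(\|v_j\|^2-1)(1)\ge-1/\Gamma(2-q)$. Integrating and passing to the limit yields $\int_0^1s^{-q}(\|v-v(0)\|^2-1)\,ds\le0$. So $\xi=\langle v,v(0)\rangle$ satisfies $\int_0^1s^{-q}\xi\,ds\ge0$.

Write $1+\bar\xi=2t$. Since $0\le1+\xi\le2$ and $s^{-q}$ is decreasing,
$$\frac1{1-q}\le\int_0^1s^{-q}(1+\xi)\,ds\le2\int_0^ts^{-q}ds=\frac{2t^{1-q}}{1-q}.$$
Hence $\bar\xi\ge2^{-q/(1-q)}-1$. $\square$

**Theorem 3.1.** Let (H$_1$)–(H$_4$) hold, and suppose that $a<1$ and $a\mu_q>-1$. Then NFDQVI (1.1) has a unique solution. In particular, this holds for every $a<1$ when $q\le\frac12$.

**Proof.** By (3.2), $\Pi$ is nonexpansive. Lemma 3.4 gives
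$$\langle\Pi(w_1)-\Pi(w_2),w_1-w_2\rangle\ge-\mu_q\|w_1-w_2\|^2.\tag{3.8}$$
Thus $\Phi$ is Lipschitz and strongly monotone with modulus
$$d=\begin{cases}1-a,&a\ge0,\\1+a\mu_q,&a<0.\end{cases}\tag{3.9}$$
By Lemma 2.2, equation (3.1) has a unique solution. $\square$

**Remark 3.3.** For every $q<1$ we have $\mu_q<1$, so the admissible range extends strictly below $-1$. For $q=1$, the gain $-1$ is still admissible. Indeed, let $l_F>0$ be a Lipschitz constant of $F$ in $x$, and let $v=x_{w_1}-x_{w_2}$. Then $\|v(s)-v(0)\|\le l_Fs\|v(0)\|$, so $\langle v(s),v(0)\rangle\ge0$ for $s\le s_0=\min\{T,1/l_F\}$. Together with (3.2), this makes $w\mapsto w+\Pi(w)$ strongly monotone with modulus $s_0/T$.

## 4 The sharpness of the solvability range

In this section $T=1$ and $\mathcal H_1=\mathbb R^2$, identified with $\mathbb C$. A *test curve* is a nowhere vanishing dissipative curve $v\in\mathcal D^q([0,1],\mathbb C)$ with $v(0)=1$.

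**Lemma 4.1.** Let $v$ be a test curve.

(i) If $\bar v=1/a$, then $a\notin\mathcal A_q$.

(ii) If $\bar v=-\varrho<0$ and $\mathrm D^qv(0)=0$, then no $a\le-1/\varrho$ is admissible.

**Proof.** (i) The function $A=\mathrm D^qv/v$ is continuous, and $\operatorname{Re}A=\langle \mathrm D^qv,v\rangle/|v|^2\le0$. Take $f(s,x)=A(s)x$, $g=0$, and any $G,K$ satisfying (H$_1$) and (H$_2$). Then (H$_3$) and (H$_4$) hold, $x_w=wv$, and $\Phi\equiv0$. So (1.1) has infinitely many solutions if $x_0=0$ and none otherwise.

(ii) For $0\le t<1$, let $v_t=1$ on $[0,t]$ and $v_t(s)=v(\frac{s-t}{1-t})$ on $[t,1]$. Its Caputo derivative is $0$ on $[0,t]$ and $(1-t)^{-q}(\mathrm D^qv)(\frac{s-t}{1-t})$ on $[t,1]$, and is therefore continuous. So $v_t$ is a test curve. Its mean $t-(1-t)\varrho$ takes every value in $[-\varrho,0)$, and (i) applies. $\square$

We first construct a scalar function of mean zero on which $Q$ is negative.

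**Lemma 4.2.** There are absolute constants $b_0,C_0>0$ with the following property. For $\frac12<q<1$ and $\delta=e^{-\ell_q-b_0-1}$, there is a real $y\in C^\infty([0,1])$ vanishing on $[0,\delta]$ such that
$$\bar y=0,\qquad Q(y)\le-\delta,\qquad\Big|\Big(s\frac d{ds}\Big)^jy(s)\Big|\le C_0\Big(\frac s\delta\Big)^{-7/16}\quad(j=0,1,2).$$

**Proof.** Fix a probability density $k\in C_c^\infty(0,1)$, and put $b_0=1+16(\|k\|_2+1)^2$ and $N=\ell_q+b_0$. Let $Z(\tau)=\frac N\pi\sin\frac{\pi\tau}N$ on $[0,N]$ and $Z=0$ elsewhere on $\mathbb R$. Define
$$W=k*Z\in C_c^\infty(0,N+1),\qquad Y=\sqrt\delta\,(W-2W'),\qquad y(s)=s^{-1/2}Y(-\ln s).$$
Then $y$ vanishes on $[0,\delta]$. Integration by parts gives $\bar y=\int_0^\infty e^{-\tau/2}Y\,d\tau=0$.

Since $|Z'|\le1$, we have $|W(-\ln s)|\le\ln(s/\delta)$ for $s\ge\delta$, and $W',W'',W'''$ are bounded by absolute constants. So $(s\,d/ds)^jy$ is bounded by an absolute multiple of $(1+\ln(s/\delta))(s/\delta)^{-1/2}$ there. This gives the pointwise bounds.

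To estimate $Q(y)$, define $V_n$ on all of $\mathbb R$ by the formula in Lemma 3.2. For $\tau<0$ we have $V_n(\tau)=e^{\lambda_n\tau}V_n(0)$. Hence, by Young's convolution inequality,
$$\frac1{\lambda_n}\|V_n'\|_2^2+\frac12V_n(0)^2=\frac1{\lambda_n}\int_{\mathbb R}|V_n'|^2d\tau\le\frac{\|Y'\|_2^2}{\lambda_n^3}.$$
Since $\int WW'=\int W'W''=0$, identity (3.6) yields
$$Q(y)\le\sigma_q\|Y'\|_2^2-\kappa_q\|Y\|_2^2\le\sigma_q\delta\Big(\|W'\|_2^2-\frac{\pi^2}{\ell_q^2}\|W\|_2^2+4\|W''\|_2^2\Big).\tag{4.1}$$
We have $\|W'\|_2^2\le\|Z'\|_2^2=N/2$, $\|Z\|_2^2=N^3/(2\pi^2)$, and
$$\|Z\|_2^2-\|W\|_2^2=\frac12\iint k(r)k(r')\|Z(\cdot-r)-Z(\cdot-r')\|_2^2\,dr\,dr'\le\frac N4.$$
Consequently,
$$\|W'\|_2^2-\frac{\pi^2}{\ell_q^2}\|W\|_2^2\le-\frac N{2\ell_q^2}\Big(N^2-\ell_q^2-\frac{\pi^2}2\Big)\le-\frac{Nb_0}{\ell_q}\le-b_0.$$
Also $W''=k+k(\cdot-N)-(\pi/N)^2W$, so $\|W''\|_2\le2\|k\|_2+\pi/\sqrt{2N}\le2\|k\|_2+2$. By the choice of $b_0$, (4.1) gives $Q(y)\le-\sigma_q\delta\le-\delta$. $\square$

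Next we take a small multiple of $y$ as the imaginary part of a test curve. The real part is chosen to cancel the term $yMy$ in the dissipation inequality, and its mean is then negative.

**Lemma 4.3.** For each $q_1\in(\frac12,1)$ there is $c_*>0$ such that, for every $q\in(\frac12,q_1]$, some $C^1$ test curve has a real mean $\bar v\le-c_*e^{-\ell_q}$.

**Proof.** Take $y$ and $\delta$ from Lemma 4.2, and write $t=s/\delta$. For $0<\epsilon\le\frac1{16}$ set
$$p(s)=(1+\epsilon^{-5/2}t)^{-3/2},\qquad\xi=p+\epsilon^2yMy,\qquad v=\xi+i\epsilon y.$$
By (3.3), $My$ is of class $C^1$, vanishes on $[0,\delta]$, and satisfies $s(My)'=M(sy')$. So $v\in C^1$ and $v(0)=1$. In this proof, $C$ denotes constants depending only on $q_1$.

**Step 1.** We compute the mean. Since $\bar y=0$, it is real, and
$$\bar v=\bar p+\epsilon^2Q(y)\le(2\epsilon^{5/2}-\epsilon^2)\delta\le-\tfrac12\epsilon^2\delta.$$

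**Step 2.** We estimate $\xi M\xi$. For $\beta\in\{\frac7{16},\frac78\}$ put
$$[w]_\beta=\sup_{0<s\le1}t^\beta\big(|w(s)|+|sw'(s)|\big).$$
Then $|w(s)-w(\theta s)|\le[w]_\beta\,t^{-\beta}(\theta^{-\beta}-1)/\beta$. Since $(\theta^{-\beta}-1)(1-\theta)^{-1-q_1}$ is integrable on $(0,1)$, formula (3.3) gives
$$|Mw(s)|\le C[w]_\beta\,t^{-\beta}.\tag{4.2}$$
Applying (4.2) to $y$ and $sy'$ shows that $[My]_{7/16}\le C$, and so $[yMy]_{7/8}\le C$. Moreover,
$$p+|sp'|\le\tfrac52p\le\tfrac52\epsilon^{35/16}t^{-7/8}\le\tfrac52\epsilon^2t^{-7/8}.$$
Thus $[\xi]_{7/8}\le C\epsilon^2$, and (4.2) yields $|\xi M\xi|\le C\epsilon^4t^{-7/4}$.

**Step 3.** We show that $v$ is a test curve. On $[0,\delta]$, $v=p$ is positive and decreasing, so $\langle \mathrm D^qv,v\rangle\le0$ by (2.1). For $t\ge1$ we have $p\ge2^{-3/2}\epsilon^{15/4}t^{-3/2}$. Therefore
$$
\begin{aligned}
\Gamma(1-q)s^q\langle \mathrm D^qv,v\rangle&=\xi M\xi+\epsilon^2yMy-\xi=\xi M\xi-p\\
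&\le\big(C\epsilon^{1/4}-2^{-3/2}\big)\epsilon^{15/4}t^{-3/2}.
\end{aligned}
$$
Fix $\epsilon=\epsilon(q_1)$ so small that the right side is negative. The strict inequality also shows that $v\ne0$ on $[\delta,1]$. By Step 1, the lemma holds with $c_*=\frac12\epsilon^2e^{-b_0-1}$. $\square$

Near $q=1$ we use spirals instead. Let $v=e^{-\alpha+i\vartheta}$, where $\alpha,\vartheta\in C^1([0,1])$ are real, vanish at $0$ and are extended by $0$ to negative times, and $\alpha$ is nondecreasing. With $\Delta\alpha=\alpha(s)-\alpha(s-r)$, and likewise for $\vartheta$,
$$\frac{\langle v(s)-v(s-r),v(s)\rangle}{|v(s)|^2}=1-e^{\Delta\alpha}\cos\Delta\vartheta\le-\Delta\alpha+\tfrac12e^{\alpha(1)}(\Delta\vartheta)^2.\tag{4.3}$$

**Lemma 4.4.** For each $\varrho\in(0,1)$ there is $q_1\in(\frac12,1)$ such that no $a\le-1/\varrho$ is admissible when $q_1\le q\le1$.

**Proof.** Put $\eta=(1-\varrho)/6$. Choose a real $\chi\in C^1([0,1])$ with $\chi(0)=\chi'(0)=0$ and $\chi=1$ on $[\eta,1]$, and let $\beta=2\pi\max|\chi'|$. Take $q_1\in(\frac12,1)$ with $2(1-q_1)\beta^2\le\eta$. For $\gamma\in[\frac\pi2,\frac{3\pi}2]$ set
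$$\alpha(s)=2(1-q)\beta^2s,\qquad\vartheta=\gamma\chi,\qquad v=e^{-\alpha+i\vartheta}.$$
If $q=1$, then $|v|=1$, so $v$ is dissipative. If $q<1$, the right side of (4.3) is at most $\beta^2(\min\{r,s\}^2-2(1-q)\min\{r,s\})$. Its integral against $r^{-1-q}dr$ equals
$$\beta^2\Big(\frac{2s^{2-q}}{q(2-q)}-\frac{2s^{1-q}}q\Big)\le0.$$
In both cases $v$ is a test curve with $\mathrm D^qv(0)=0$.

We have $|\bar v-e^{i\gamma}|\le3\eta<1$. Hence $\operatorname{Im}\bar v$ changes sign as $\gamma$ runs over its interval. At a zero, $|\sin\gamma|\le3\eta$, so $\cos\gamma\le-1+3\eta$ and $\bar v\le-1+6\eta=-\varrho$. Lemma 4.1(ii) completes the proof. $\square$

We can now prove the main result.

**Theorem 4.1.**

(i) If $0<q\le\frac12$, then $\mathcal A_q=(-\infty,1)$.

(ii) There are absolute constants $0<c<C$ such that, for all $q\in(\frac12,1]$,
$$(-c\,\Theta(q),1)\subset\mathcal A_q\subset(-C\,\Theta(q),1).$$

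(iii) $\mathcal A_1=[-1,1)$. For $q<1$ one has $\inf\mathcal A_q<-1$, and $\inf\mathcal A_q\to-1$ as $q\uparrow1$.

**Proof.** The test curves $e^{-\lambda s}$, $\lambda\ge0$, have all means in $(0,1]$. By Lemma 4.1(i), no $a\ge1$ is admissible. Theorem 3.1 now gives (i), while Theorem 3.1, Remark 3.3 and Lemma 4.4 give (iii).

For (ii), fix $q_1$ from Lemma 4.4 with $\varrho=\frac12$. On $[q_1,1]$ we have $(-1,1)\subset\mathcal A_q\subset(-2,1)$ and $1\le\Theta(q)\le\Theta(q_1)$. On $(\frac12,q_1]$, the curves of Lemma 4.3 satisfy $\mathrm D^qv(0)=0$ by (2.1). So Theorem 3.1 and Lemma 4.1(ii) give
$$\big(-\sigma_q^{-1}e^{\ell_q-13},1\big)\subset\mathcal A_q\subset\big(-c_*^{-1}e^{\ell_q},1\big).$$
By continuity and (3.5), both $\sigma_q$ and $|\ell_q-\ln\Theta(q)|$ are bounded on $(\frac12,q_1]$. This proves (ii). $\square$

**Corollary 4.1.** The mean of the trajectory is a monotone function of the initial state for all data satisfying (H$_1$)–(H$_4$) if and only if $q\le\frac12$.

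**Proof.** For $q\le\frac12$ this is (3.8). For $q>\frac12$, the planar systems above have $\Pi(w)=-\varrho w$ with $\varrho>0$. $\square$

## 5 The Hyers-Ulam stability of NFDQVI

In [15], an approximate solution is required to start at the initial state of the exact solution. Here it need only satisfy the nonlocal condition approximately.

**Theorem 5.1.** Let the hypotheses of Theorem 3.1 hold, let $(x,u)$ be the solution of (1.1), and let $d$ be given by (3.9). Let $\varphi\in C(I,[0,\infty))$ and $\varepsilon_0\ge0$. Suppose that $z\in\mathcal D^q(I,\mathcal H_1)$ and $\tilde u(s)\in\mathrm{SOL}(K(\cdot),G(s,z(s),\cdot))$ satisfy
$$\|\mathrm D^qz(s)-f(s,z(s))-g(s,z(s),\tilde u(s))\|\le\varphi(s),\qquad\|z(0)-x_0-a\bar z\|\le\varepsilon_0.$$
Then
$$\|z(s)-x(s)\|\le \mathrm I^q\varphi(s)+\frac{\varepsilon_0+|a|\,\overline{\mathrm I^q\varphi}}d,\qquad s\in I.$$

**Proof.** Put $w=z(0)$. By (H$_4$) and Lemma 2.1, $\|z-x_w\|\le \mathrm I^q\varphi$. Hence
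$$\|\Phi(w)-\Phi(x(0))\|=\|z(0)-a\overline{x_w}-x_0\|\le\varepsilon_0+|a|\,\overline{\mathrm I^q\varphi}.$$
Lemma 2.2 and (3.2) bound $\|x_w(s)-x(s)\|$ by this quantity divided by $d$. The triangle inequality gives the claim. $\square$

**Corollary 5.1.** If in addition $q\le\frac12$, $a\le0$ and $\varphi\equiv\varepsilon$, then
$$\|z(s)-x(s)\|\le\varepsilon_0+\varepsilon\Big(\frac{s^q}{\Gamma(q+1)}+\frac{|a|T^q}{\Gamma(q+2)}\Big),\qquad s\in I.$$

## 6 Applications

### 6.1 A multi-agent optimization problem

In [15, Section 5.1], the generalized Nash equilibria of $n$ agents are described by the first two lines of (1.1) in $\mathbb R^n$. There $G$ collects the partial gradients of the cost functions, and $K$ is the product of the strategy sets. Each agent has its own gain:
$$x_j(0)=x_{0j}+a_j\bar x_j,\qquad j=1,\dots,n.\tag{6.1}$$

**Theorem 6.1.** Let (H$_1$)–(H$_4$) hold. If all $a_j\le0$ and $\mu_q\max_j|a_j|<1$, then the equilibrium system with condition (6.1) has a unique solution. For $q\le\frac12$, the nonpositive gains are therefore arbitrary.

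**Proof.** Let $R=\operatorname{diag}(\sqrt{|a_j|})$. Condition (6.1) becomes $w=x_0-R^2\Pi(w)$. The relations $p=R\Pi(w)$ and $w=x_0-Rp$ put its solutions in bijection with the zeros of the Lipschitz map
$$\Psi(p)=p-R\Pi(x_0-Rp).$$
For $w_i=x_0-Rp_i$, inequality (3.8) gives
$$
\begin{aligned}
\langle\Psi(p_1)-\Psi(p_2),p_1-p_2\rangle&=\|p_1-p_2\|^2+\langle\Pi(w_1)-\Pi(w_2),w_1-w_2\rangle\\
&\ge\big(1-\mu_q\max_j|a_j|\big)\|p_1-p_2\|^2.
\end{aligned}
$$
Lemma 2.2 applies. $\square$

### 6.2 A price control problem

In [15, Section 5.2], $u$ is a price vector, $G$ is the excess supply, and $x$ is an outside force. The mean-value condition is replaced by
$$x(0)=x_0+\sum_{i=1}^k\iota_ix(t_i),\qquad 0<t_i<T.\tag{6.2}$$
Under (H$_1$)–(H$_4$), estimate (3.2) and the contraction principle give unique solvability if $\sum_i|\iota_i|<1$. In contrast with Theorem 4.1, the constant $1$ cannot be raised for any order, even with a single negative coefficient.

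**Theorem 6.2.** Let $q\in(0,1]$, $k=1$ and $\iota_1<-1$. For any $G,K$ satisfying (H$_1$) and (H$_2$) with $\mathcal H_1=\mathbb R^2$, there are $f,g$ satisfying (H$_3$) and (H$_4$) such that the problem with condition (6.2) has infinitely many solutions if $x_0=0$ and none otherwise.

**Proof.** Rescale time so that $t_1=1$. It suffices to find a test curve with $v(1)=1/\iota_1$. One then argues as in Lemma 4.1(i), extending $A$ by $A(1)$ beyond $s=1$.

For $\delta>0$ put
$$h(s)=\ln\frac{1+\delta}{1+\delta-s},\qquad N=h(1),\qquad\alpha=\frac{\ln|\iota_1|}Nh,\qquad\vartheta=\frac\pi Nh.$$
Then $v=e^{-\alpha+i\vartheta}$ satisfies $v(0)=1$ and $v(1)=1/\iota_1$. If $q=1$, it is dissipative because $|v|$ decreases.

Let $q<1$, and extend $h$ by $0$ to negative times. With $r=(1+\delta-s)\rho$, we have $\Delta h=\min\{\ln(1+\rho),h(s)\}$. There is a constant $C_q$, independent of $s$ and $\delta$, such that
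$$\int_0^\infty(\Delta h)^2\rho^{-1-q}d\rho\le C_q\int_0^\infty\Delta h\;\rho^{-1-q}d\rho.$$
Indeed, $(\Delta h)^2\le\Delta h$ if $h(s)\le1$. Otherwise the left integral is at most $\int_0^\infty\ln^2(1+\rho)\rho^{-1-q}d\rho<\infty$, and the right integral is at least $\int_2^\infty\rho^{-1-q}d\rho$.

By (2.1) and (4.3), $v$ is dissipative as soon as $\pi^2|\iota_1|C_q\le2N\ln|\iota_1|$. This holds for small $\delta$, since $N\to\infty$ as $\delta\to0$. $\square$

## 7 Conclusions

We have shown that $q=\frac12$ is a critical order for dissipative NFDQVIs with a mean-value condition. Up to this order, negative feedback of any strength preserves unique solvability and Hyers-Ulam stability. Above it, the permissible strength is finite and comparable to $\exp\big(\pi\sqrt{\ln4/(q-1/2)}\big)$. The effect comes from averaging and is absent for a two-point condition.

The set $\mathcal A_q$ has been found exactly for $q\le\frac12$ and for $q=1$. For $\frac12<q<1$, its lower boundary has been located up to constant factors, which we have not optimized. It remains to decide whether $\mathcal A_q$ is always an interval, and whether $\inf\mathcal A_q/\Theta(q)$ converges as $q\downarrow\frac12$.

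## References

[1] S. Aizicovici, Y. Gao, Functional differential equations with nonlocal initial conditions, J. Appl. Math. Stochastic Anal. 10 (1997) 145–156.

[2] A.A. Alikhanov, A priori estimates for solutions of boundary value problems for fractional-order equations, Differ. Equ. 46 (2010) 660–666.

[3] R. Ashurov, Y. Fayziev, On the nonlocal problems in time for time-fractional subdiffusion equations, Fractal Fract. 6 (2022) 41.

[4] K. Bogdan, B. Dyda, The best constant in a fractional Hardy inequality, Math. Nachr. 284 (2011) 629–638.

[5] B. Brogliato, A. Tanwani, Dynamical systems coupled with monotone set-valued operators: formalisms, applications, well-posedness, and stability, SIAM Rev. 62 (2020) 3–129.

[6] L. Byszewski, Theorems about the existence and uniqueness of solutions of a semilinear evolution nonlocal Cauchy problem, J. Math. Anal. Appl. 162 (1991) 494–505.

[7] N. Dokuchaev, On recovering parabolic diffusions from their time-averages, Calc. Var. Partial Differential Equations 58 (2019) 27.

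[8] R.L. Frank, R. Seiringer, Non-linear ground state representations and sharp Hardy inequalities, J. Funct. Anal. 255 (2008) 3407–3430.

[9] D.B. Kaplan, J.-W. Lee, D.T. Son, M.A. Stephanov, Conformality lost, Phys. Rev. D 80 (2009) 125005.

[10] T.D. Ke, N.V. Loi, V. Obukhovskii, Decay solutions for a class of fractional differential variational inequalities, Fract. Calc. Appl. Anal. 18 (2015) 531–553.

[11] L. Li, J.-G. Liu, A generalized definition of Caputo derivatives and its application to fractional ODEs, SIAM J. Math. Anal. 50 (2018) 2867–2900.

[12] A. Paicu, I.I. Vrabie, A class of nonlinear evolution equations subjected to nonlocal initial conditions, Nonlinear Anal. 72 (2010) 4091–4100.

[13] J.-S. Pang, D.E. Stewart, Differential variational inequalities, Math. Program. 113 (2008) 345–424.

[14] L.S. Schmitz, C. Walker, Recovering initial states in semilinear parabolic problems from time-averages, arXiv:2407.03829.

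[15] Z.-B. Wu, T. Chen, Q.-G. Zhang, Y. Zeng, N.-J. Huang, Y.-B. Xiao, A new nonlocal fractional differential quasi-variational inequality in Hilbert spaces with applications, arXiv:2503.02669 (revised version).

[16] E. Zeidler, Nonlinear Functional Analysis and Its Applications II/B: Nonlinear Monotone Operators, Springer, New York, 1990.
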